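# A Sharp Feature Recovery Threshold for Latent Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent factor analysis (LFA) can select features by ranking their estimated signal-to-noise ratios (SNRs). This paper determines how many irrelevant features the procedure tolerates. The relevant features are held fixed while the dimension $d$ and the sample size $n$ grow with $d/n\to\gamma$. We show that the maximum likelihood SNRs approach the maximizers of an explicit finite-dimensional function, and are inconsistent for every $\gamma>0$. For generic loadings, selection is nevertheless exact up to a threshold $\gamma_c$, beyond which all estimated SNRs vanish. The threshold is governed by the total correlation of the relevant features. It can lie strictly beyond the spectral threshold of the correlation matrix, and the transition is then discontinuous. For one factor with equal SNRs, we determine exactly when this happens.

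## I. Introduction

Feature selection is most needed when a few informative features are hidden among many uninformative ones. Kansabanik and Barbu [1] approach this problem by fitting a low-rank generative model and keeping the features with the largest estimated SNR. Among their four estimators, maximum likelihood LFA is the most accurate in large-sample simulations.

Their guarantees for LFA assume either a fixed dimension or pervasive factors, which load on a positive fraction of the features. As they observe, pervasiveness fails in their own simulation design, where ten relevant features are padded with more and more noise features. This paper asks how much padding LFA survives.

For PCA, such questions are settled by comparing a population eigenvalue with $1+\sqrt{d/n}$. LFA differs because it chooses its own noise variances, and therefore the matrix that it diagonalizes. By lowering the noise variances of the relevant features, it can pull an eigenvalue out of the noise spectrum, at a cost in likelihood. We compute this trade-off exactly.

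Our contributions are as follows.

- The limit of the maximum likelihood SNRs when $d/n\to\gamma\in(0,\infty)$. The true and fitted ranks are arbitrary, and no identifiability condition or lower bound on the fitted variances is imposed.
- An all-or-nothing threshold $\gamma_c$. Below it, exactly the relevant features are selected, for almost all loadings. Above it, none is among the top $o(d)$ features. The last statement is proved for $\gamma\ne1$.
- Bounds on $\gamma_c$ in terms of the total correlation $\tau$. For one strong factor $\gamma_c\sim\tau^2$, so the required SNR is exponential in $\sqrt{d/n}$.
- A criterion for a discontinuous transition. When it holds, there is a range of $\gamma$ in which the likelihood maximizer succeeds and a standard algorithm for computing it fails.

## II. Related Work

### A. Likelihood Theory for Factor Models

The classical theory keeps $d$ fixed [2]. Bai and Li [3] allow $d\to\infty$ under pervasiveness, and the $O_p(\sqrt{d/n})$ bound on the SNR error in [1] rests on their work. Robertson and Symons [4] characterize existence of the estimator for singular sample covariances. Khamaru and Mazumder [5] derive the profile likelihood in that case and maximize it by an alternating algorithm. We have not found an earlier limit or threshold for this estimator with sparse loadings and $d$ proportional to $n$.

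### B. Spiked Covariance and Correlation Models

The spectral transition of PCA was established in [6]–[8], and Onatski [9] studied it for weak factors. Morales-Jimenez et al. [10] analyze PCA of the sample correlation matrix under the same block model as ours, and theirs is the closest earlier work. Bloemendal et al. [11] prove delocalization and chi-squared limits for subcritical principal components, of which (5) below is an analogue.

In these works the feature weights are fixed or are the inverse sample variances. In LFA, all $d$ weights are optimized jointly with the eigenvectors.

### C. Sparse Recovery

Discontinuous transitions are familiar in sparse PCA with a sparse prior [12]. Here one arises without a prior or penalty. Our threshold is a property of LFA and not an information-theoretic limit: screening pairwise correlations [13] detects a fixed correlated block in far higher dimensions.

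## III. Signal to Noise Ratio (SNR) with Many Irrelevant Features

### A. Notations

Eigenvalues are listed in decreasing order, and $\|\cdot\|$ is the Euclidean or operator norm. For a vector $s$ we write $t_j=1+s_j$ and $T=\operatorname{diag}(t_j)$. Vectors with entries in $[0,\infty]$ are compared by
$$\operatorname{dist}(s,s')=\max_j\big|(1+s_j)^{-1}-(1+s'_j)^{-1}\big|.$$
We set $g(a)=a-\log(1+a)\ge0$ for $a>-1$. The abbreviation w.h.p. means with probability tending to one.

### B. The Generative Model

We observe $n$ independent copies of $x=Wf+\epsilon\in\mathbb R^d$, under the following assumptions.

- **(A1)** $f\sim\mathcal N(0,I_{r_0})$ and $\epsilon\sim\mathcal N(0,\Psi)$ are independent, with $\Psi=\operatorname{diag}(\psi_j)\succ0$.
- **(A2)** The nonzero rows of $W$ are indexed by $S=\{1,\dots,m\}$. These rows and their noise variances are fixed. The correlation matrix $R$ of $x_S$ is not the identity.
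- **(A3)** The fitted rank $r\ge1$ is fixed, and $d/n\to\gamma\in(0,\infty)$.

Estimating an unknown mean only replaces $n$ by $n-1$. The true SNRs are $s_j^*=\|W_{j\cdot}\|^2/\psi_j$ for $j\in S$. Let $\rho>1$ be the largest eigenvalue of $R$, and put
$$\gamma_0=(\rho-1)^2,\qquad \tau=-\tfrac12\log\det R .$$
Thus $\gamma_0$ is the threshold for PCA of the correlation matrix [10], and $\tau$ is the total correlation of the relevant features.

### C. Estimation of SNR

The estimated SNRs are invariant under rescaling of the features. We therefore use the $n\times d$ data matrix $Z$ with columns $z_j$ scaled to unit length, and set $\hat R=Z^\top Z$. LFA maximizes
$$\mathcal L(W,\Psi)=d-\log\det M-\operatorname{tr}(M^{-1}\hat R),\qquad M=WW^\top+\Psi\succ0,$$
over $W\in\mathbb R^{d\times r}$ and diagonal $\Psi\succeq0$. For any global maximizer, let $\hat s_j=\|\hat W_{j\cdot}\|^2/\hat\psi_j\in[0,\infty]$. The set $I_k$ indexes the $k$ largest values, with ties broken arbitrarily.

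**The profile likelihood.** Let $\lambda_k(s)$ be the eigenvalues of $T^{1/2}\hat RT^{1/2}$. The nonzero ones are also eigenvalues of $ZTZ^\top$, with orthonormal eigenvectors $u_k$. By [2] and [5, Prop. 2],
$$\max_W\mathcal L(W,T^{-1})=\hat F(s):=\sum_{k\le r}g\big((\lambda_k(s)-1)_+\big)-\sum_{j\le d}g(s_j). \tag{1}$$
Every maximizing $W$ satisfies, for some choice of the $u_k$,
$$WW^\top=\sum_{k\le r}(1-1/\lambda_k)_+\,Z^\top u_ku_k^\top Z. \tag{2}$$
Write $h_j(s)$ for the $j$-th diagonal entry of (2). The *alternating algorithm* of [5], without its variance floor, iterates $s_j\leftarrow h_j(s)/(1-h_j(s))$.

## IV. Theoretical Analysis

Assumptions (A1)–(A3) hold throughout. Proofs are given in the Supplementary section.

### A. The Limiting Criterion

For $s\in[0,\infty)^m$, let $a_1(s),\dots,a_m(s)$ be the eigenvalues of $T^{1/2}RT^{1/2}-I$. Define
$$H_\gamma(a)=\begin{cases}g(a)+g(\gamma/a)-2g(\sqrt\gamma),&a>\sqrt\gamma,\\0,&a\le\sqrt\gamma,\end{cases}$$
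$$F_\gamma(s)=\sum_{k\le r}H_\gamma(a_k(s))-\sum_{j\le m}g(s_j), \tag{3}$$
where sums over $k$ stop at $m$. Let $V(\gamma)=\sup F_\gamma\ge0$. Let $\mathcal M_\gamma\subset[0,\infty]^m$ be the set of limit points of maximizing sequences. It is nonempty and compact, and its finite points are the maximizers of $F_\gamma$.

**Theorem 1 (Limit of the Estimated SNRs).** *The estimator exists almost surely when $n,d>r$. In probability,*
$$\max_{j\notin S}\hat s_j\to0,\qquad \operatorname{dist}(\hat s_S,\mathcal M_\gamma)\to0 .$$
*Moreover $s^*\notin\mathcal M_\gamma$, so the estimated SNRs are inconsistent for every $\gamma>0$.*

**Irrelevant features act as a penalty.** Put $c=g-H_\gamma$. Taking the trace and determinant of $T^{1/2}RT^{1/2}$ gives $\sum_{k\le m}g(a_k)-\sum_jg(s_j)=2\tau$. Hence
$$F_\gamma(s)=2\tau-\sum_{k>r}g(a_k)-\sum_{k\le r}c(a_k). \tag{4}$$
The first sum is the classical measure of lack of fit. The second charges each fitted factor an amount that increases with its strength but stays below $2g(\sqrt\gamma)$. Because this charge is bounded, the best fit can jump from a strong factor to none.

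### B. Feature Recovery

Define
$$\gamma_c=\sup\{\gamma:V(\gamma)>0\}.$$

**Theorem 2 (Sharp Threshold for Feature Recovery).**

1. *Fix $\gamma,r,r_0$ and $s^*$. There is a null set of directions $(W_{j\cdot}/\|W_{j\cdot}\|)_{j\in S}$, empty if $r_0=1$, outside which $\gamma<\gamma_c$ implies $\mathbb P(I_m=S)\to1$.*
2. *If $\gamma>\gamma_c$, then $\max_{j\le d}\hat s_j\to0$ in probability.*
3. *If $\gamma>\gamma_c$ and $\gamma\neq1$, then $\mathbb P(I_{m_n}\cap S=\emptyset)\to1$ for every $m_n=o(d)$. For fixed $J\supseteq S$ with population correlation matrix $R_J$, the vector $n\hat s_J$ converges in law to the diagonal of a Wishart matrix with $r$ degrees of freedom and scale*
$$(\gamma+2\sqrt\gamma)\,R_J\big((1+\sqrt\gamma)I-R_J\big)^{-2}. \tag{5}$$

Part 1 covers, almost surely, the Gaussian loadings simulated in [1]. Some exceptional set is necessary. If $r=1$ and $R$ is block diagonal, then (3) is maximized by setting all but one block of $s$ to zero.

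**Theorem 3 (Location and Order of the Transition).**

1. *We have $\gamma_c\ge\gamma_0$ and $g(\sqrt{\gamma_c})\le2\tau$. If $r\ge r_0$, then also $g(\sqrt{\gamma_c})\ge\tau/r_0$.*
2. *Let $v$ be a leading unit eigenvector of $R$. If $2(1+\rho)\sum_jv_j^4>1$, then $\gamma_c>\gamma_0$. This always holds for $m\le4$.*
3. *If $\gamma_0<\gamma<\gamma_c$, every $s\in\mathcal M_\gamma$ has $\max_js_j\ge(1+\sqrt\gamma)/\rho-1$. Hence the limiting SNRs jump to zero at $\gamma_c$ whenever $\gamma_c>\gamma_0$.*

**From the estimator to the algorithm.** For $\gamma_0<\gamma<\gamma_c$, the sample correlation matrix has no outlier above its noise spectrum, yet LFA generically finds $S$. An algorithm started from that matrix does not.

**Corollary 1 (Failure of the Alternating Algorithm).** *Let $\gamma>\gamma_0$, $\gamma\ne1$ and $m_n=o(d)$. Start the alternating algorithm at $s=0$. W.h.p., no subsequent iterate ranks a relevant feature among the top $m_n$.*

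### C. One Factor

Let $\theta=\sum_js_j^*$ and $\varphi(a)=(1+a)H_\gamma'(a)$. Thus $\varphi(a)=0$ for $a\le\sqrt\gamma$, and
$$\varphi(a)=a-\frac{\gamma^2(1+a)}{a^2(a+\gamma)}\qquad(a\ge\sqrt\gamma). \tag{6}$$

**Theorem 4 (Bias and Threshold for One Factor).** *Let $r_0=1$.*

1. *Neither $\gamma_c$ nor $\mathcal M_\gamma$ depends on $r$, and all points of $\mathcal M_\gamma$ are finite.*
2. *If $\gamma<\gamma_c$, each $s\in\mathcal M_\gamma$ solves $s_j=\varphi(a_1(s))v_j^2$, where $v$ is the leading unit eigenvector of $T^{1/2}RT^{1/2}$. Moreover $\sum_js_j\le\varphi(\theta)<\theta$.*
3. *If $\tau\to\infty$ with $m$ fixed, then $g(\sqrt{\gamma_c})=\tau+o(1)$. In particular $\gamma_c\sim\tau^2$.*

**Corollary 2 (Phase Diagram for Equal SNRs).** *Let $r_0=1$ and $s_j^*=\nu$ for all $j\in S$, so that $\rho=(1+m\nu)/(1+\nu)$. For $\gamma<\gamma_c$, each $\hat s_j$ with $j\in S$ converges in probability to the largest root $x$ of*
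$$mx=\varphi\big(\rho(1+x)-1\big). \tag{7}$$
*If $\nu\le(m-4)/(m+2)$, then $\gamma_c=\gamma_0$ and this root tends to zero as $\gamma\uparrow\gamma_c$. Otherwise $\gamma_c>\gamma_0$ and the transition is discontinuous.*

## V. Examples

The following values are computed from the formulas above, in the setting of Corollary 2.

| Method | Threshold for $d/n$ | As $\nu\to\infty$ | $m=3,\ \nu=10$ |
|---|---|---|---|
| Correlation PCA [10] | $\big((m-1)\nu/(1+\nu)\big)^2$ | $\to(m-1)^2$ | $3.31$ |
| LFA | $\gamma_c$ | $\sim\frac14(m-1)^2\log^2\nu$ | $>11$ |
| PCA, known noise variances [8] | $(m\nu)^2$ | $m^2\nu^2$ | $900$ |

The LFA entry in the last column follows from $g(\sqrt{11})<1.86<\tau$. Learning the noise variances can therefore gain an unbounded factor over standardizing the features, while remaining far behind knowing them.

Selection can also be exact when estimation is poor. For $m=10$, $\nu=1$ and $\gamma=20$, all ten relevant features are selected w.h.p. Their estimated SNRs converge to a value between $0.45$ and $0.5$.

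## VI. Conclusion

Proportionally many irrelevant features affect LFA through a bounded penalty on each fitted factor. This penalty determines the bias of the SNRs, the recovery threshold and the order of the transition.

The analysis has two limitations. First, it treats Gaussian data with a fixed number of relevant features, and does not settle recovery at $\gamma=\gamma_c$. Second, Theorem 2(3) and Corollary 1 omit $\gamma=1$, because the edge results on which they rely omit it.

## VII. Supplementary

We use two results from random matrix theory. Write $b=(1+\sqrt\gamma)^2$.

**Theorem 5 (from [7]).** *Consider Gaussian samples with $d/n\to\gamma\in(0,\infty)$, whose population eigenvalues equal one apart from a fixed finite list. Fix $k$, and let $1+a$ be the $k$-th population eigenvalue. The $k$-th sample eigenvalue converges almost surely to $(1+a)(1+\gamma/a)$ if $a>\sqrt\gamma$, and to $b$ otherwise.*

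**Theorem 6 (from [14, Lemma 2.3 and Corollary 1.2]).** *Let $A=\sum_{j\le p}z_jz_j^\top$, with $z_j$ independent and uniform on the unit sphere of $\mathbb R^n$, and $p/n\to\gamma\in(0,\infty)\setminus\{1\}$. Let $\mu_i$ be its eigenvalues and $b_n=(1+\sqrt{p/n})^2$. For $i\le\min(n,p)$, let $q_i$ be the upper $i/p$ quantile of the Marchenko–Pastur law with ratio $p/n$, and otherwise let $q_i=0$.*

1. *For all $\varepsilon,D>0$ and large $n$, $\max_i|\mu_i-q_i|\le n^{-2/3+\varepsilon}$ with probability at least $1-n^{-D}$.*
2. *For fixed $k$, the vector $n^{2/3}(\mu_i-b_n)_{i\le k}$ converges to the joint Tracy–Widom law, up to a constant scale.*

The coordinates of this limit are almost surely distinct [15]. Hence $(\mu_r-\mu_{r+1})^{-1}=O_p(n^{2/3})$.

### A. Proofs

Constants $C$ may change from line to line. We write $H=H_\gamma$. For $a>0$, differentiation gives
$$H'(a)=\Big(\frac a{1+a}-\frac{\gamma^2}{a^2(a+\gamma)}\Big)_+,\qquad H''(\sqrt\gamma+)=\frac{2(2+\sqrt\gamma)}{(1+\sqrt\gamma)^2}. \tag{8}$$
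So $H$ is nonnegative, nondecreasing, convex and $C^1$, and $H'$ is nonincreasing in $\gamma$. The function $c$ equals $g$ up to $\sqrt\gamma$, and $2g(\sqrt\gamma)-g(\gamma/a)$ afterwards. It is therefore nonnegative and, on $[0,\infty)$, strictly increasing and smaller than $2g(\sqrt\gamma)$.

The first two parts of the next lemma are known [2], [4]. The third lets us handle vanishing noise variances.

**Lemma 1 (Properties of the Likelihood).** *Suppose that $d>r$ and that any $r+1$ columns of $Z$ are linearly independent.*

1. *$\mathcal L$ has a maximizer.*
2. *Every maximizer satisfies $\hat s_j=1/\hat\psi_j-1$ and $\sum_j(1-\hat\psi_j)\le r\|\hat R\|$.*
3. *$\hat F(s)+\log\det(T^{-1}+\hat R)$ is nonincreasing in each $s_j$.*

*Proof.* Since $\sum_k\lambda_k=\sum_jt_j$, equation (1) reads
$$\hat F=d+\sum_j\log t_j-\sum_{k\le d}e_k(\lambda_k),$$
where $e_k(\lambda)=\min(\lambda,1)+\log\max(\lambda,1)$ for $k\le r$, and $e_k(\lambda)=\lambda$ otherwise. The function in part 3 equals $d-\sum_k[e_k(\lambda_k)-\log(1+\lambda_k)]$. We have $e_k'(\lambda)\ge1/(1+\lambda)$, and each $\lambda_k$ is nondecreasing in $s$. This proves part 3.

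For part 1, order the weights as $t_{(1)}\ge\dots\ge t_{(d)}$. Let $\kappa>0$ be the least eigenvalue among principal submatrices of $\hat R$ of size $r+1$. Interlacing gives $\lambda_k\ge\kappa t_{(k)}$ for $k\le r+1$, so
$$\hat F\le d+\sum_{k\le r}\log\min(t_{(k)},1/\kappa)+\sum_{k>r}\log t_{(k)}-\kappa t_{(r+1)} .$$
Along a maximizing sequence, $t_{(r+1)}$ is therefore bounded above and $t_{(d)}$ is bounded away from zero. With $W$ from (2), we have $WW^\top\preceq\hat R$ and
$$\det M=\frac{\prod_{k\le r}\max(\lambda_k,1)}{\prod_jt_j}\ge\kappa^rt_{(r+1)}^{\,r-d}.$$
A subsequence of $(W,\Psi)$ thus converges to a maximizer with $M\succ0$.

For part 2, put $\Delta=M^{-1}(\hat R-M)M^{-1}$ at a maximizer. The first-order conditions are $\Delta\hat W=0$ and $\hat\psi_j\Delta_{jj}=0$. Hence $\hat R-M=M\Delta M=\hat\Psi\Delta\hat\Psi$ has zero diagonal, and $\|\hat W_{j\cdot}\|^2=1-\hat\psi_j$. Also $\hat W=\hat R^{1/2}Y$ with $Y=\hat R^{1/2}M^{-1}\hat W$, and $Y^\top Y=\hat W^\top M^{-1}\hat W\preceq I$. So $\operatorname{tr}\hat W\hat W^\top\le r\|\hat R\|$. ∎

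Let $\tilde F(s)$, for $s\in[0,\infty)^d$, denote (3) with $R$ replaced by $R\oplus I_{d-m}$. The eigenvalues involved are the $a_k(s_S)$ together with the $s_j$ for $j\notin S$. Since $H$ is nonnegative and nondecreasing,
$$\tilde F(s)\le F_\gamma(s_S)-\sum_{j\notin S}c(s_j), \tag{9}$$
with equality if $s$ vanishes outside $S$.

**Lemma 2 (Uniform Approximation on Sparse Weights).** *Fix $K$ and $L$, and let $g_0=\gamma+2g(\sqrt\gamma)$. Then $\hat F(s)=rg_0+\tilde F(s)+o_p(1)$, uniformly over $s\in[0,L]^d$ with at most $K$ nonzero coordinates outside $S$.*

*Proof.* Scale the population variances to one, and let $\hat\Sigma$ be the sample covariance. Its diagonal converges uniformly to one. Replacing $\hat R$ by $\hat\Sigma$ therefore multiplies each $\lambda_k(s)$ by $1+o_p(1)$, uniformly in $s$.

For fixed $s$, the matrix $T^{1/2}\hat\Sigma T^{1/2}$ is covered by Theorem 5. The square root of its $k$-th eigenvalue is a $Cn^{-1/2}$-Lipschitz function of a standard Gaussian matrix. By Gaussian concentration, a fixed deviation from the limit has probability exponentially small in $n$.

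This probability does not depend on which irrelevant features carry the weights. A union bound thus covers the at most $d^K$ sets of $K$ such features and a finite net of weights. We pass from the net to all weights using $|\lambda_k(s)-\lambda_k(s')|\le\|\hat R\|\|s-s'\|_\infty$, its population analogue, and the fact that $g$ and $H$ are 1-Lipschitz on $[0,\infty)$. Finally,
$$g\big((1+a)(1+\gamma/a)-1\big)=\gamma+g(a)+g(\gamma/a),\qquad g(b-1)=g_0. \qquad∎$$

**Proof of Theorem 1.** Existence follows from Lemma 1. Let $\hat{\mathcal L}$ be the maximum. Lemma 2 and the equality case of (9) give
$$\hat{\mathcal L}\ge rg_0+V(\gamma)-o_p(1). \tag{10}$$
W.h.p. $\|\hat R\|\le C_0$ for a constant $C_0$. The entries of $\hat R-(R\oplus I)$ also tend uniformly to zero in probability.

Fix $\eta\in(0,1/2)$, and set $L=\eta^{-2}$ and $J=S\cup\{j:1-\hat\psi_j>\eta\}$. Lemma 1(2) gives $|J\setminus S|\le rC_0/\eta$. Define $s'_j=\min(\hat s_j,L)$ on $J$, and $s'_j=0$ elsewhere. Then $\operatorname{dist}(\hat s,s')\le\eta$. We claim that w.h.p.
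$$\hat{\mathcal L}\le\hat F(s')+C\eta, \tag{11}$$
with $C$ independent of $\eta$. We move from $\hat s$ to $s'$ in three steps.

First, replace $\hat s$ by $\min(\hat s,N)$ with $N\ge L$. By continuity of $\mathcal L$, we have $\hat F(\min(\hat s,N))\to\hat{\mathcal L}$ as $N\to\infty$.

Second, set the coordinates outside $J$ to zero, and call the result $s''$. Each was at most $2\eta$, so each $\lambda_k$ falls by at most $2\eta C_0$. The second sum in (1) does not increase. Thus $\hat F$ falls by at most $2r\eta C_0$.

Third, lower $s''$ to $s'$. Let $Q=(T'')^{-1}+\hat R$. For any vector $y$,
$$y^\top Qy\ge\|y_{J^c}\|^2+\|Zy\|^2 .$$
Entrywise convergence of $\hat R$ and the bound on $|J|$ give, w.h.p.,
$$\sqrt{\lambda_{\min}(R)/2}\,\|y_J\|\le\|Z_Jy_J\|\le\|Zy\|+\sqrt{C_0}\,\|y_{J^c}\| .$$
Hence $\|Q^{-1}\|\le C$, independently of $\eta$ and $N$. By Lemma 1(3) and concavity of $\log\det$,
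$$\hat F(s'')-\hat F(s')\le\operatorname{tr}\big[Q^{-1}\big((T')^{-1}-(T'')^{-1}\big)\big]\le C|J|/L\le C\eta .$$
This proves (11).

Lemma 2 applies to $s'$. Together with (9)–(11), it shows that w.h.p.
$$\big[V(\gamma)-F_\gamma(s'_S)\big]+\sum_{j\notin S}c(s'_j)\le C\eta .$$
All terms are nonnegative. By compactness of $[0,\infty]^m$, the $C\eta$-maximizers of $F_\gamma$ approach $\mathcal M_\gamma$ uniformly as $\eta\to0$. Since $c$ is strictly increasing with $c(0)=0$, both limits follow.

At $s^*$, all $a_k$ are nonnegative and sum to $\sum_js_j^*>0$. The derivative of $F_\gamma$ along $T=e^yT^*$ at $y=0$ is $\sum_{k\le r}\varphi(a_k)-\sum_js_j^*$. It is negative, because $\varphi(0)=0$ and $\varphi(a)<a$ for $a>0$. As $s^*$ is an interior point, it is not a maximizer. ∎

**Proof of Theorem 2(1).** Suppose $\gamma<\gamma_c$. Since $V$ is nonincreasing, $V=V(\gamma)>0$. By Theorem 1 and compactness, it suffices to show that no point of $\mathcal M_\gamma$ has a zero coordinate.

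Take unit vectors $\zeta_i\in\mathbb R^m$ with Gram matrix $R$. The $1+a_k(s)$ are the eigenvalues of $\sum_it_i\zeta_i\zeta_i^\top$. Let $V_j$ be the supremum of (3) after deleting feature $j$.

Suppose that $s_j\to0$ along a maximizing sequence. Let $\omega(x)$ be $\sum_{k\le r}H(a_k)$ as a function of the $j$-th coordinate $x\in[-1,\infty)$. A symmetric convex function of the eigenvalues is convex in the matrix [16], so $\omega$ is convex. For fixed $\delta>0$, near-optimality gives $\omega(s_j+\delta)-\omega(s_j)\le g(\delta)+o(1)$. Convexity then gives
$$\omega(s_j)-\omega(-1)\le g(\delta)/\delta+o(1).$$
The value $x=-1$ deletes feature $j$, so $V\le V_j+g(\delta)/\delta$. Letting $\delta\to0$ yields
$$0<V\le V_j. \tag{12}$$

We show that (12) confines $W_{j\cdot}$ to a hyperplane determined by the other rows. Choose a maximizing sequence for the deleted problem, using only those rows. The leading unit eigenvector of $\sum_{i\ne j}t_i\zeta_i\zeta_i^\top$ has the form
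$$u=\sum_{i\ne j}\alpha_i\zeta_i,\qquad\alpha_i=v_i\sqrt{t_i/(1+a_1)},\qquad\|v\|=1 .$$
Since $t_i\le1+a_1$, we have $\|\alpha\|\le1$. Pass to a subsequence along which $\alpha$ converges, and now let $\alpha$ and $u$ denote the limits.

Eventually $H(a_1)\ge V_j/(2r)$, so $H'(a_1)\ge\kappa$ for some $\kappa>0$. Restoring feature $j$ with $s_j=0$ adds $\zeta_j\zeta_j^\top$ at no cost. It lowers no eigenvalue, and raises $a_1$ by at least $(\zeta_j^\top u)^2-o(1)$. Thus $V\ge V_j+\kappa(\zeta_j^\top u)^2$, and (12) forces $\zeta_j^\top u=0$.

Let $w_i=W_{i\cdot}/\sqrt{\operatorname{var}(x_i)}$ and $\bar w=\sum_{i\neq j}\alpha_iw_i$. Then $\zeta_j^\top u=\langle w_j,\bar w\rangle$. Moreover
$$1=\|u\|^2=\|\bar w\|^2+\sum_{i\ne j}\frac{\alpha_i^2}{1+s_i^*},$$
and the last sum is less than one. Hence $\bar w\ne0$. The directions orthogonal to $\bar w$ form a null set, which is empty if $r_0=1$. Condition (12) is Borel, since $V$ and $V_j$ are lower semicontinuous in the loadings. Fubini's theorem and a union over $j$ finish the proof. ∎

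**Proof of Theorem 2(2).** Choose $\gamma'\in(\gamma_c,\gamma)$, so that $F_{\gamma'}\le0$. By (8), $H_{\gamma'}-H_\gamma$ is nonnegative and nondecreasing. If $a_1(s)\ge\sqrt\gamma$, it follows that $F_\gamma(s)\le-H_{\gamma'}(\sqrt\gamma)<0$. Otherwise $F_\gamma(s)=-\sum_jg(s_j)$. Thus $\mathcal M_\gamma=\{0\}$, and Theorem 1 applies. ∎

Vanishing SNRs could still be correctly ordered. To exclude this, we resolve them at the scale $1/n$.

**Lemma 3 (Small Weights).** *Let $\gamma>\gamma_0$, $\gamma\neq1$ and $\mathcal B=[0,n^{-7/8}]^d$. The following hold uniformly over the choice of eigenvectors in (2).*

1. *W.h.p., $\max_jh_j(s)\le C\max(\|s\|_\infty^{6/5},n^{-9/10})$ for all $s\in[0,1]^d$.*
2. *For fixed $J\supseteq S$, $nh_J(s)=\xi_n+o_p(1)$ uniformly on $\mathcal B$. Here $\xi_n$ does not depend on $s$, and has the limit law stated in Theorem 2(3).*
3. *If $m_n=o(d)$, then w.h.p. no $s\in\mathcal B$ places an index of $S$ among the $m_n$ largest $h_j(s)$.*

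*Proof.* For $J\supseteq S$ of bounded size, apply Theorem 6 to $A=\sum_{j\notin J}z_jz_j^\top$, which is independent of $Z_J$. Let $\Pi_k$ project on its top $k$ eigenvectors. Let $G_k(\lambda)$ equal $(\lambda I-A)^{-1}$ on the range of $I-\Pi_k$, and zero on the range of $\Pi_k$.

Let $(\lambda,u)$ be one of the top $r$ eigenpairs of
$$ZTZ^\top=A+Z_JZ_J^\top+E,\qquad E=Z\operatorname{diag}(s)Z^\top .$$
Then $\lambda\ge\mu_r$ and, w.h.p., $\|E\|\le C_0\|s\|_\infty$. Put $y=Z_J^\top u$ and $G=G_k(\lambda)$. Whenever $\mu_{k+1}<\mu_r$, we have $0\preceq G\preceq G_k(\mu_r)$, and the eigenvalue equation gives
$$(I-\Pi_k)u=G(Z_Jy+Eu), \tag{13}$$
$$(I-Z_J^\top GZ_J)\,y=Z_J^\top\Pi_ku+Z_J^\top GEu. \tag{14}$$

Suppose $K\succeq0$ depends only on $A$. The Hanson–Wright inequality and concentration of the column norms give, with probability at least $1-n^{-D}$ for any fixed $D$,
$$\Big\|Z_J^\top KZ_J-\frac{\operatorname{tr}K}nR_J\Big\|\le o(1)\frac{\operatorname{tr}K}n+\frac{C\log^2n}n\sqrt{\|K\|\operatorname{tr}K}. \tag{15}$$

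The Marchenko–Pastur density has a square-root edge, so $b_n-q_i\asymp(i/n)^{2/3}$. Theorem 6(1) with $\varepsilon=1/30$ then gives $\mu_r-\mu_i=(1+o(1))(b_n-q_i)$, uniformly for $i>n^{1/10}$. The limiting spectral law $\pi$ of $A$ satisfies $\int(b-x)^{-1}d\pi(x)=b^{-1/2}$. Comparing the sum with the integral, we obtain for all $k\ge n^{1/10}$
$$\|G_k(\mu_r)\|\le C(n/k)^{2/3},\qquad n^{-1}\operatorname{tr}G_k(\mu_r)\le b^{-1/2}+o(1). \tag{16}$$

*Part 1.* Apply (15) to $G_k(\mu_r)$ and $\Pi_k$, with a union bound over $J=S\cup\{j\}$ and $n^{1/10}\le k\le n$. Since $\gamma>\gamma_0$ means $\rho<\sqrt b$, there is $\delta>0$ such that w.h.p.
$$\|Z_J^\top GZ_J\|\le1-\delta,\qquad\|\Pi_kZ_J\|^2\le Ck/n .$$
Also $\|GZ_J\|^2\le\|G\|\,\|Z_J^\top GZ_J\|\le C(n/k)^{2/3}$. Equation (14) yields
$$\|y\|^2\le C\big[k/n+(n/k)^{2/3}\|s\|_\infty^2\big].$$
Choose $k=\lceil n\max(\|s\|_\infty^{6/5},n^{-9/10})\rceil$ and use $h_j\le\sum_{i\le r}(z_j^\top u_i)^2$.

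*Part 2.* Take $k=r$. All estimates below are uniform on $\mathcal B$. By Theorem 6(2), $\|G_r(\mu_r)\|=O_p(n^{2/3})$. The indices $r<i\le\lceil n^{1/10}\rceil$ thus contribute $o_p(1)$ to $n^{-1}\operatorname{tr}G_r(\mu_r)$, which by (16) is at most $b^{-1/2}+o_p(1)$.

We have $\mu_r\le\lambda\le(1+n^{-7/8})\|\hat R\|$, so $\lambda\to b$ by Theorem 5. For fixed $\delta>0$, it follows that w.h.p. $G_r(b+\delta)\preceq G\preceq G_r(\mu_r)$. Apply (15) to both ends and let $\delta\to0$. This gives
$$Z_J^\top GZ_J=b^{-1/2}R_J+o_p(1).$$
Consequently $\|GZ_J\|=O_p(n^{1/3})$, and the last term of (14) is $O_p(n^{1/3-7/8})=o_p(n^{-1/2})$. Since $\|\Pi_rZ_J\|=O_p(n^{-1/2})$,
$$y=BZ_J^\top\Pi_ru+o_p(n^{-1/2}),\qquad B=(I-b^{-1/2}R_J)^{-1}.$$
By (13), $\|(I-\Pi_r)u\|=O_p(n^{-1/6}+n^{2/3-7/8})=o_p(1)$. Hence $\sum_{i\le r}\Pi_ru_iu_i^\top\Pi_r=\Pi_r+o_p(1)$, and (2) gives
$$nh_j(s)=(1-1/b)\big[B\,(nZ_J^\top\Pi_rZ_J)\,B\big]_{jj}+o_p(1).$$
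By independence, $nZ_J^\top\Pi_rZ_J$ converges to a Wishart matrix with $r$ degrees of freedom and scale $R_J$. The matrix $(1-1/b)BR_JB$ equals (5).

*Part 3.* For $j\notin S$, let $\chi_j$ indicate that $h_j(s)>\max_{i\in S}h_i(s)$ for every $s\in\mathcal B$ and every choice of eigenvectors. These indicators are exchangeable. For fixed $N$,
$$\mathbb P(\chi_{m+1}=\dots=\chi_{m+N}=0)\ge\Big(1-\frac{Nm_n}{d-m}\Big)\,\mathbb P\Big(\sum_j\chi_j<m_n\Big).$$
By part 2, the upper limit of the left side is at most $\mathbb P(\max_{m<j\le m+N}\xi_j\le\max_{i\in S}\xi_i)$, where $\xi$ has the limit law. Outside $S$, the $\xi_j$ are independent copies of a positive multiple of $\chi^2_r$. This probability therefore tends to zero as $N\to\infty$, so $\sum_j\chi_j\ge m_n$ w.h.p. ∎

**Proof of Theorem 2(3).** By Theorem 2(2), $x=\|\hat s\|_\infty\to0$ in probability. Lemma 1(2) and (2) then give $\hat s_j=h_j(\hat s)/(1-h_j(\hat s))$. We have $\gamma_c\ge\gamma_0$, because $F_{\gamma'}(0)>0$ for $\gamma'<\gamma_0$. So Lemma 3(1) applies, and w.h.p.
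$$x\le C\max(x^{6/5},n^{-9/10}).$$
As $x\to0$, this forces $x\le Cn^{-9/10}$, and hence $\hat s\in\mathcal B$. Now apply parts 2 and 3 of Lemma 3. ∎

**Proof of Corollary 1.** By Lemma 3(1), w.h.p. the update maps $\mathcal B$ into itself. Each new iterate has the same ordering as $h(s)$ for some $s\in\mathcal B$. Apply Lemma 3(3). ∎

**Proof of Theorem 3.** The bound $\gamma_c\ge\gamma_0$ was shown above. If $F_\gamma(s)>0$, then $a_1>\sqrt\gamma$, so (4) gives $g(\sqrt\gamma)<c(a_1)<2\tau$. At $s^*$, the $a_k$ are nonnegative and at most $r_0$ are nonzero. If $r\ge r_0$, then (4) gives $F_\gamma(s^*)>2\tau-2r_0g(\sqrt\gamma)$. This proves part 1.

For part 2, take $\gamma=\gamma_0$, $s_j=\varepsilon v_j^2$ and $q=\sum_jv_j^4$. The Rayleigh quotient of $R^{1/2}TR^{1/2}$ at $v$ gives $a_1\ge\sqrt{\gamma_0}+\varepsilon\rho q$. By (8),
$$F_{\gamma_0}(s)\ge\varepsilon^2q\big[(1+\rho)q-\tfrac12\big]+O(\varepsilon^3).$$
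This is positive for small $\varepsilon$, and by continuity $F_\gamma(s)>0$ for some $\gamma>\gamma_0$. For $m\le4$, the condition follows from $q\ge1/m$ and $\rho>1$.

For part 3, every $s$ with $F_\gamma(s)>0$ satisfies $1+\sqrt\gamma<1+a_1\le\rho\max_jt_j$. ∎

**Proof of Theorem 4.** By (4), $F_\gamma(s)\le2\tau-c(a_1)$, while $F_\gamma(s^*)=2\tau-c(\theta)$. Maximizing sequences therefore have $\limsup a_1\le\theta$. They are bounded, because $s_j\le a_1$. In fact every maximizer satisfies
$$a_1<\theta, \tag{17}$$
since equality would make $s^*$ a maximizer, contrary to Theorem 1.

If $r\ge2$ and $a_2(s)>\sqrt\gamma$, then $F_\gamma(s)<2\tau-2g(\sqrt\gamma)<F_\gamma(s^*)$. So the rank-$r$ criterion, which dominates the rank-one criterion, agrees with it at its own maximizers. This proves part 1, and we now take $r=1$.

After changing signs of features, $R$ has positive entries. By the Perron–Frobenius theorem, $a_1$ is simple and all $v_j\ne0$. Differentiation gives
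$$t_j\,\partial F_\gamma/\partial s_j=\varphi(a_1)v_j^2-s_j .$$
For $\gamma<\gamma_c$, a maximizer has $\varphi(a_1)>0$, so it is interior and these derivatives vanish. Summing over $j$, and using (17) and the monotonicity of $\varphi$, proves part 2.

For part 3, Theorem 3 gives $\tau\le g(\sqrt{\gamma_c})\le2\tau$. Consider any $\gamma<\gamma_c$ with $g(\sqrt\gamma)\ge\tau$. Take $s$ with $F_\gamma(s)>0$ and write $a=a_1(s)$. From $s_j\le a\le m-1+\sum_js_j$ we obtain
$$\tau<c(a)<g(a)-\sum_jg(s_j)\le(m-1)\big(1+\log(1+a)\big).$$
Thus $a$ is exponentially large in $\tau$, whereas $\gamma=O(\tau^2)$. So $g(\gamma/a)\to0$, uniformly over such $\gamma$. The inequality $2g(\sqrt\gamma)-g(\gamma/a)=c(a)<2\tau$ completes the proof. ∎

**Proof of Corollary 2.** Take $r=1$ and change signs so that $R$ has positive entries. Its leading eigenvector is $e=m^{-1/2}(1,\dots,1)^\top$.

We first show that a maximizer $s$ has equal coordinates. Put $\ell=1+a_1(s)\ge\rho$, $p=t/\ell$ and $p^\circ=\rho^{-1}(1,\dots,1)^\top$. The Rayleigh quotient of $R^{1/2}\operatorname{diag}(p)R^{1/2}$ at $e$ gives $\sum_jp_j\le\sum_jp_j^\circ$. Equality requires $e$ to be an eigenvector, and hence $p=p^\circ$.

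For $t\in(0,\infty)^m$, let $\Phi(t)=g(a_1)-\sum_jg(t_j-1)$. The identity preceding (4) holds for all such $t$, so $\Phi\le2\tau=\Phi(\ell^*p^\circ)$, where $\ell^*=1+\theta$. For every $y>0$, the weights $yp$ and $yp^\circ$ both have $1+a_1=y$. Expanding $g$ therefore gives
$$\Phi(\ell p)-\Phi(\ell p^\circ)=\big[\Phi(\ell^*p)-\Phi(\ell^*p^\circ)\big]+(\ell^*-\ell)\sum_j(p_j-p_j^\circ).$$
By (17), this is negative unless $p=p^\circ$. Since $F_\gamma=\Phi-c(a_1)$ and $\ell p^\circ$ is feasible, we conclude that $p=p^\circ$.

On vectors with all coordinates equal to $x$, the derivative of $F_\gamma$ has the sign of
$$D(x)=\varphi\big(\rho(1+x)-1\big)-mx .$$
The function $\varphi$ is strictly concave on $[\sqrt\gamma,\infty)$, because the fraction in (6) is a positive combination of the strictly convex functions $a^{-2}(a+\gamma)^{-1}$ and $a^{-1}(a+\gamma)^{-1}$. For $\gamma<\gamma_c$, a maximizer is a positive root of $D$ in this concave range. If there were a larger root, $D$ would be positive between the two, contradicting maximality. The maximizer is thus unique and is the largest root of (7). Theorem 1 gives the convergence.

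The condition of Theorem 3(2) is $2(1+\rho)>m$, which is equivalent to $\nu>(m-4)/(m+2)$. When it holds, Theorem 3 gives the discontinuous case.

When it fails, (8) gives $D(0)=0$ and $D'(0+)=2(1+\rho)-m\le0$ at $\gamma=\gamma_0$. By strict concavity, $D$ then has no positive root, so $\gamma_c=\gamma_0$. For $\gamma<\gamma_0$, the largest root is at most $\nu$ by Theorem 4(2). As $\gamma\uparrow\gamma_0$, each of its limit points is a root at $\gamma_0$, and hence equals zero. ∎
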